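# Quantum Advantage over All LOCC Receivers in Correlation Sensing of Weak Thermal Light

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ detectors that must decide whether they see one thermal source or $K$ independent ones, with $E$ photons per detector and time slot. Nötzel and Munar-Vallespir showed that, as $E\to0$, joint measurements have a Stein exponent of order $E$, while heterodyne and homodyne detection reach order $E^2$. We replace these two benchmarks by all protocols of local operations and classical communication (LOCC), with unlimited local quantum memory and any finite number of rounds. For fixed $K$ the best such exponent has order $E^2\ln(1/E)$. The advantage of joint detection is therefore still unbounded, with exact order $1/(E\ln(1/E))$. For two detectors the LOCC exponent is $E^2\ln(1/E)+O(E^2)$. For $K\ge3$ we determine its leading constant within a factor of two. For one-way communication we find the exact exponent for all $K$ and $E$, and we show that interaction always improves on it. Local linear optics with heterodyne and On-Off detection attains the one-way optimum to leading order as $E\to0$.

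## I. Introduction

Deciding whether the light at $K$ detectors has a common origin is a basic task in interferometry and in the search for weak emitters. Nötzel and Munar-Vallespir [1] model it as a test between the states

$$\rho_E^{(K)}=\frac1{\pi E}\int e^{-|\alpha|^2/E}\,|\alpha\rangle\langle\alpha|^{\otimes K}\,d\alpha\qquad\text{and}\qquad\rho_E^{\otimes K},\tag{I.1}$$

where $|\alpha\rangle$ is a coherent state and $\rho_E=\rho_E^{(1)}$ is the thermal state with mean photon number $E$. With $g(x)=(x+1)\ln(x+1)-x\ln x$, their exponents for the optimal joint measurement, heterodyne detection and homodyne detection are, in nats,

$$D_Q=Kg(E)-g(KE),\quad D_{\rm Ht}=\ln\frac{(1+E)^K}{1+KE},\quad D_{\rm Hm}=\frac12\ln\frac{(1+2E)^K}{1+2KE}.\tag{I.2}$$

The first is $EK\ln K+O(E^2)$ and the other two have order $E^2$, so the ratio diverges like $1/E$.

This comparison involves only two local receivers. Detectors without a quantum link could also count photons, store many time slots, and adapt to each other's messages. We show that such strategies beat heterodyne and homodyne detection by a factor of order $\ln(1/E)$, and by no more. The unbounded advantage of [1] thus holds against every LOCC receiver.

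The closest earlier converse is due to Tsang [2], who showed that LOCC measurements on one time slot at two telescopes have Fisher information $O(E^2)$ about the mutual coherence. That bound does not control the Stein exponent of collective measurements, which turns out to have larger order. Gaussian measurements are treated in [3] and, for Stein exponents, in [4]. At fixed photon numbers, the case $K=2$ becomes the decision problem of Anshu, Landau and Liu [5], who found its LOCC sample complexity at constant error.

Several of our tools have precedents. Expressing exponents against independence through mutual informations is classical [6], [7], and the corresponding Holevo quantities govern common randomness distillation [8]. For $K=2$, our one-way formula equals the classical correlation known from Gaussian discord [9], and we use the same reduction to a Gaussian channel. Wilde [10] used a weak measurement followed by gentle decoding to show that interaction helps randomness distillation from qubit isotropic states. Our explicit receiver adapts correlation-to-displacement conversion [11]. Partial transposition was used for related upper bounds in [2], [12], [13]. Our main new tool is Lemma 5, which combines the positivity of a test with that of its partial transpose to obtain the sharp two-party leading constant.

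## II. Problem Statement

Each detector holds $n$ modes, one per time slot. An *LOCC protocol* has finitely many steps $t=1,\dots,T$. In step $t$, detector $k_t$ applies a quantum instrument to everything it holds and broadcasts the outcome $x_t$, which lies in a countable alphabet. The instrument may depend on the earlier messages $x^{t-1}$. A test declares "correlated" when $x^T$ lies in a prescribed set.

The number of steps and the local separable Hilbert spaces are arbitrary and may depend on $n$. A fixed speaking order is no restriction, because steps may be idle. The model includes shared randomness, a common phase reference, and continuous measurements with arbitrarily fine rounding. It excludes shared entanglement. A protocol is *one-way* if $T=K$ and $k_t=t$.

Let $M$ be the POVM element for "correlated". For a class $\mathcal M$ of tests and $\epsilon\in(0,1)$, put

$$\beta^{\mathcal M}_{n,\epsilon}=\inf_{M\in\mathcal M}\Big\{\operatorname{tr}M(\rho_E^{\otimes K})^{\otimes n}:\ \operatorname{tr}M(\rho_E^{(K)})^{\otimes n}\ge1-\epsilon\Big\},\qquad D_{\mathcal M}=\limsup_{n\to\infty}-\frac1n\ln\beta^{\mathcal M}_{n,\epsilon}.\tag{II.1}$$

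We write $D_\to$ and $D_{\rm LOCC}$ for one-way and general protocols. All our lower bounds also hold with $\liminf$.

A two-party test is *PPT* if $0\le M\le\mathbb 1$ and $0\le M^{\mathsf T}\le\mathbb 1$. Here $\mathsf T$ transposes the second party in the number basis, and the inequalities for $M^{\mathsf T}$ are read on finite combinations of number states. Every two-party LOCC test is PPT, since both $M$ and $\mathbb 1-M$ are sums of tensor products of positive operators.

## III. Results

Define

$$v(\gamma)=\frac E{1+\gamma E},\qquad J=K(K-1)\int_0^E\frac{x\ln(1+1/x)}{1+Kx}\,dx,\qquad U=\frac{(K-1)E^2}{1+KE}\Big[\ln\Big(1+K+\frac1E\Big)+2\Big].$$

Let $\kappa=1$ if $K=2$, and $\kappa=\min\{K,\frac{K-1}{1-\epsilon}\}$ if $K\ge3$.

**Theorem 1 (Error exponents).** *For all $K\ge2$, $E>0$ and $\epsilon\in(0,1)$,*

$$D_\to=\sum_{k=1}^{K-1}\big[g(E)-g(v(k))\big],\tag{III.1}$$

$$D_\to<J\le D_{\rm LOCC}\le\kappa U.\tag{III.2}$$

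*For $K=2$ the upper bound holds for all PPT tests.*

At low energy these bounds have the same order. Write $L=\ln(1/E)$.

**Theorem 2 (Quantum advantage).** *Fix $K\ge2$ and $\epsilon\in(0,1)$. As $E\to0$, we have $D_\to=\binom K2E^2L+O(E^3L)$ and*

$$\binom K2E^2\Big(L+\frac12\Big)-O(E^3L)\le D_{\rm LOCC}\le\kappa(K-1)E^2(L+2)+O(E^3L).\tag{III.3}$$

*Hence $D_Q/D_{\rm LOCC}=\Theta(1/(EL))$ and $D_{\rm LOCC}/\max\{D_{\rm Ht},D_{\rm Hm}\}=\Theta(L)$. For $K=2$,*

$$D_{\rm LOCC}=E^2L+O(E^2),\qquad\frac{D_Q}{D_{\rm LOCC}}\sim\frac{2\ln2}{EL}.\tag{III.4}$$

For $K\ge3$ the leading constants in (III.3) do not match. Their ratio is at most $2$, and it tends to $2(K-1)/K$ as $\epsilon\to0$.

As an example, take $K=2$ and $E=0.01$. In units of $10^{-4}$ nats, homodyne detection gives $1.9$, the one-way optimum is $4.6$, the LOCC optimum lies between $5.0$ and $6.6$, and joint detection gives $138$.

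The logarithmic gain can be realized with standard optical components.

**Theorem 3 (Explicit receiver).** *Fix $K\ge2$. There are one-way receivers with vanishing type one error and exponent $(1-o(1))\binom K2E^2L$ as $E\to0$ that use only local passive interferometers on blocks of $O(E^{-2})$ time slots, heterodyne detection, On-Off detection and classical feed-forward.*

For two detectors these receivers are therefore optimal to leading order among all LOCC and all PPT tests.

## IV. Proofs and calculations

We prove the lower bounds of Theorem 1 in Subsection A and the upper bounds in Subsections B and C. Subsection D treats the explicit receiver. The auxiliary Lemmas 4 and 5 are stated and proved in Subsection E, independently of the rest.

Let a protocol $\mathcal P$ act on a multipartite state $\omega$. We write $P$ for the law of its messages, and $Q$ for their law when $\omega$ is replaced by the product of its marginals. For a set $A$ of parties, let $\omega_A^{x^t}$ be their state given $x^t$. With $S$ the von Neumann entropy, put

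$$H_t(A)=\sum_{x^t}P(x^t)\,S(\omega_A^{x^t}).$$

When these numbers are finite, define

$$\chi_t(A)=H_{t-1}(A)-H_t(A)\quad(k_t\notin A),\qquad I(\mathcal P)=\sum_t\sum_{j\ne k_t}\chi_t(j).\tag{IV.1}$$

Thus $\chi_t(A)$ is the Holevo information between the message $x_t$ and the listeners $A$, given the past. By data processing it is monotone in $A$. Lemma 4 shows that $I(\mathcal P)$ is an achievable exponent and that $D(P\|Q)\le I(\mathcal P)$.

We also use the gentle measurement inequality [14]: for a state $\omega$ and a projector $\Theta$,

$$\|\omega-\Theta\omega\Theta\|_1\le2\sqrt{1-\operatorname{tr}\Theta\omega}.$$

### A. Lower bounds: heterodyne detection in portions

Consider one time slot and an integer $r\ge1$. Each detector splits its light into $r$ equal portions $|\alpha/\sqrt r\rangle$. In each of $r$ rounds, the detectors $1,\dots,K$ in turn heterodyne one portion and broadcast the result.

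After $t$ steps, the posterior of $\alpha$ is complex normal with variance $v=v(t/r)$ and a mean $\hat\alpha$ that is linear in the results. A detector that retains a fraction $\eta$ of its light holds $|\sqrt\eta\,\alpha\rangle$, up to an isometry. Its conditional state is therefore displaced thermal, with entropy $g(\eta v)$.

Now round the results to a grid of mesh $\Delta$. By concavity, the average conditional entropy is still at least $g(\eta v)$. Displacing by $-\sqrt\eta\,\hat\alpha$, with $\hat\alpha$ computed from the rounded results, leaves $\eta v+O(\Delta^2)$ photons on average. Thermal states maximize entropy at given energy, so the average entropy is at most $g(\eta v+O(\Delta^2))$. Letting $\Delta\to0$ in Lemma 4(b), we may evaluate (IV.1) with the unrounded entropies.

For $r=1$ the protocol is one-way, and detector $j$ contributes $g(E)-g(v(j-1))$ before its turn. This proves "$\ge$" in (III.1).

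For general $r$, we use $v'=-v^2$ to write

$$\chi_t(j)=\int_{(t-1)/r}^{t/r}\eta\,v(\gamma)^2g'(\eta v(\gamma))\,d\gamma,\qquad g'(x)=\ln(1+1/x).$$

Here the fraction $\eta$ held by listener $j$ satisfies $|\eta-(1-\gamma/K)|\le1/r$. The integrand extends continuously to $(\eta,\gamma)\in[0,1]\times[0,K]$. Hence, as $r\to\infty$,

$$I(\mathcal P)\to(K-1)\int_0^Kv\,x\,g'(x)\,d\gamma,\qquad x=(1-\gamma/K)\,v(\gamma).$$

Since $dx/d\gamma=-v(1+Kx)/K$, the limit equals $J$. Thus $D_{\rm LOCC}\ge J$.

It remains to compare $J$ with the right side $\Sigma$ of (III.1). Put $y=1/E$ and $h(y)=(1+y)\ln(1+y)/y$. Differentiation, together with a telescoping sum in the second identity, gives

$$\frac{d\Sigma}{dE}=Kg'(E)-\sum_{k=0}^{K-1}\frac{y^2\,h(y+k)}{(y+k)(y+k+1)},\qquad\frac{dJ}{dE}=Kg'(E)-\sum_{k=0}^{K-1}\frac{y^2\,h(y)}{(y+k)(y+k+1)}.$$

We have $h'(y)=(y-\ln(1+y))/y^2>0$, so $J-\Sigma$ is strictly increasing in $E$. It tends to zero as $E\to0$, and therefore $J>\Sigma$.

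### B. Upper bound: one-way communication

Consider any sequence of protocols on $n$ time slots. Factor the likelihood ratio by speakers:

$$\frac{P(x^T)}{Q(x^T)}=\prod_{k=1}^K\Lambda_k,\qquad\Lambda_k=\prod_{t:\,k_t=k}\frac{P(x_t|x^{t-1})}{Q(x_t|x^{t-1})}.$$

The denominators are positive wherever $P$ is, because a state is supported within the support of the product of its marginals. Suppose that

$$P\big[\Lambda_k>e^{nc_k}\big]\to0\qquad(k=1,\dots,K).\tag{IV.2}$$

Then every event of $P$-probability at least $1-\epsilon$ has $Q$-probability at least $(1-\epsilon-o(1))e^{-n\sum_kc_k}$. So the exponent is at most $\sum_kc_k$.

For one-way protocols $\Lambda_1=1$. Fix $k\ge2$ and $\delta>0$, and put $v=v(k-1)$. We prove (IV.2) with $c_k=g(E)-g(v)+3\delta$.

*a) The conditional state of detector $k$.* Let $x=x^{k-1}$ have positive probability, and let $M_x$ be its POVM element. Through the isometry $|\sqrt{k-1}\,\alpha\rangle\mapsto|\alpha\rangle^{\otimes(k-1)}$, $\alpha\in\mathbb C^n$, we regard $M_x$ as an $n$-mode operator. Given $x$, detector $k$ holds

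$$\omega^x\propto\int e^{-|\alpha|^2/E}\,\langle\sqrt{k-1}\,\alpha|M_x|\sqrt{k-1}\,\alpha\rangle\;|\alpha\rangle\langle\alpha|\,d\alpha.$$

Set $\alpha=\sqrt v\,\zeta$ and $y=\sqrt{(k-1)v}$, so that $1-y^2=v/E>0$. The photon number operator $\hat n$ satisfies $y^{\hat n}|\zeta\rangle=e^{-(1-y^2)|\zeta|^2/2}|y\zeta\rangle$. Hence $\omega^x=\Phi(\vartheta_x)$, where $\vartheta_x$ is the state proportional to $y^{\hat n}M_xy^{\hat n}$ and

$$\Phi(\vartheta)=\pi^{-n}\int\langle\zeta|\vartheta|\zeta\rangle\;|\sqrt v\,\zeta\rangle\langle\sqrt v\,\zeta|\,d\zeta.$$

This is a gauge-covariant Gaussian channel, and it maps the vacuum to $\rho_v^{\otimes n}$.

We use the majorization theorem of Giovannetti, Holevo and Mari [15]. For every multimode gauge-covariant Gaussian channel $\Phi$, every state $\vartheta$, and every concave $f$ on $[0,1]$ with $f(0)=0$, it states that

$$\operatorname{tr}f(\Phi(\vartheta))\ge\operatorname{tr}f(\Phi(|0\rangle\langle0|)).$$

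Take $f(u)=\min\{u,\mu\}$ with $\mu=e^{-n(g(v)-\delta)}$. For every $0\le Y\le\mathbb 1$ we obtain

$$\operatorname{tr}\omega^xY\le\mu\operatorname{tr}Y+\operatorname{tr}(\omega^x-\mu)_+\le\mu\operatorname{tr}Y+\operatorname{tr}(\rho_v^{\otimes n}-\mu)_+.\tag{IV.3}$$

The last term does not depend on $x$, and it tends to zero by the law of large numbers.

*b) The likelihood ratio.* Given $x$, let $Y_x$ be the POVM element of detector $k$ for the event $\Lambda_k>e^{nc_k}$. Then $\operatorname{tr}\rho_E^{\otimes n}Y_x\le e^{-nc_k}$. Let $\Theta$ be the spectral projector of $\rho_E^{\otimes n}$ for eigenvalues at least $e^{-n(g(E)+\delta)}$. It follows that

$$\operatorname{tr}\Theta Y_x\Theta\le e^{n(g(v)-2\delta)}.$$

By (IV.3), $\operatorname{tr}\omega^x\Theta Y_x\Theta\to0$ uniformly in $x$. Since $\sum_xP(x)\omega^x=\rho_E^{\otimes n}$, gentle measurement and Jensen's inequality give

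$$\sum_xP(x)\,\|\omega^x-\Theta\omega^x\Theta\|_1\le2\sqrt{1-\operatorname{tr}\Theta\rho_E^{\otimes n}}\to0.$$

Thus $\sum_xP(x)\operatorname{tr}\omega^xY_x\to0$, which is (IV.2). Letting $\delta\to0$ completes the proof of (III.1).

### C. Upper bound: interactive communication

Regard detector $k$ as one party and all other detectors as a second party. Up to an isometry on the second party, $\rho_E^{(K)}$ is the state $\rho_{a,b}$ of Lemma 5 with $a=E$ and $b=(K-1)E$. In the notation of that lemma,

$$\lambda=\frac{(K-1)E^2}{1+KE},\qquad\frac s\lambda=\frac K{2(K-1)}\Big(K+\frac1E\Big)\le K+\frac1E.$$

We obtain the following *cut bound*: PPT tests that accept $(\rho_E^{(K)})^{\otimes n}$ with probability bounded away from zero have exponent at most $U$ against $(\rho_E\otimes\rho_E^{(K-1)})^{\otimes n}$. This proves the upper bound for $K=2$. For $K\ge3$ we combine the cuts in two ways.

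*a) The bound $KU$.* Let $P^{(k)}$ be the law of the messages when detector $k$ is decoupled from the others as above. The conditional state then remains a product across the cut. Hence $P^{(k)}(x_t|x^{t-1})=Q(x_t|x^{t-1})$ whenever $k_t=k$, and on the support of $P$,

$$\Lambda_k=\frac P{P^{(k)}}\cdot\frac{\tilde P_k}P,\qquad\tilde P_k=\prod_{t:\,k_t=k}P(x_t|x^{t-1})\prod_{t:\,k_t\ne k}P^{(k)}(x_t|x^{t-1}).$$

The weights $\tilde P_k$ sum to at most one, so Markov's inequality gives $P[\tilde P_k/P>e^{n\delta}]\le e^{-n\delta}$.

The event $P/P^{(k)}>e^{n(U+\delta)}$ defines an LOCC test and has $P^{(k)}$-probability at most $e^{-n(U+\delta)}$. By the cut bound, applied along subsequences, its $P$-probability tends to zero. Thus (IV.2) holds with $c_k=U+2\delta$, and $D_{\rm LOCC}\le KU$.

*b) The bound $(K-1)U/(1-\epsilon)$.* Fix a protocol $\mathcal P$ on $n$ slots. Let each speaker also announce its Kraus index, which later steps ignore. The test is unchanged, and each outcome now has a single Kraus operator $V_x$.

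For a local state $\omega$, the operator $V_x\omega V_x^\dagger$ has the same nonzero spectrum as $\omega^{1/2}V_x^\dagger V_x\omega^{1/2}$, and the latter operators sum to $\omega$. By concavity, no party's average entropy ever increases. Hence $H_t(j)\le ng(E)$, and all $H_t(A)$ are finite by subadditivity.

Viewed as a two-party protocol across cut $k$, the protocol $\mathcal P$ has the value

$$I_k=\sum_{t:\,k_t\ne k}\chi_t(k)+\sum_{t:\,k_t=k}\chi_t(\{1,\dots,K\}\setminus\{k\}).$$

Lemma 4(b) and the cut bound give $I_k\le nU$. For $k<K$, each term of the second sum is at least $\chi_t(\{K\})$. Therefore

$$(K-1)nU\ge\sum_{k=1}^{K-1}I_k\ge\sum_{k=1}^{K-1}\sum_{t:\,k_t\ne k}\chi_t(k)+\sum_{t:\,k_t\ne K}\chi_t(\{K\})=I(\mathcal P).$$

Suppose the test has type one error at most $\epsilon$ and type two error $\beta$. Lemma 4(a) and data processing give

$$I(\mathcal P)\ge D(P\|Q)\ge(1-\epsilon)\ln(1/\beta)-\ln2.$$

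Dividing by $n$ completes the proof of Theorem 1. ∎

*Proof of Theorem 2.* We have $E-v(k)=kE^2+O(E^3)$, and $g'=L+O(E)$ on $[v(k),E]$. This gives the expansion of $D_\to$. The integrand of $J$ is $x\ln(1/x)+O(x^2\ln(1/x))$, so

$$J=\binom K2E^2\Big(L+\frac12\Big)+O(E^3L).$$

Finally, $U=(K-1)E^2(L+2)+O(E^3L)$. The ratios follow from (I.2). ∎

### D. Local linear optics and On-Off exponent

*Proof of Theorem 3.* Fix $c\in(0,1)$ and use blocks of $m=\lceil c/E^2\rceil$ slots. Detector 1 heterodynes its block and sends the result $w_1\in\mathbb C^m$. Each detector $k\ge2$ then acts as follows.

1. It uses an interferometer to separate the temporal mode $u_{k-1}=w_{k-1}/|w_{k-1}|$ and sends this mode to an On-Off detector. If $w_{k-1}=0$, it uses any fixed mode.
2. It heterodynes the other $m-1$ modes, which gives a vector orthogonal to $w_{k-1}$.
3. It adds this vector to $w_{k-1}$, and sends the sum $w_k$ together with its click bit.

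Every $w_k$ is rounded to a lattice, with an error $e_k$ of norm at most one.

Under independent sources, each detector's state is invariant under interferometers and independent of earlier messages. The clicks are then independent, each with probability $E/(1+E)$.

Under the common source, $\alpha\in\mathbb C^m$ has independent complex normal entries of variance $E$. With independent standard complex normal vectors $\xi_k$,

$$w_1=\alpha+\xi_1+e_1,\qquad w_k=w_{k-1}+(\mathbb 1-u_{k-1}u_{k-1}^\dagger)(\alpha+\xi_k)+e_k.$$

We claim that, in probability as $E\to0$,

$$|w_k|^2/m\to k,\qquad\langle w_k,\alpha\rangle/(mE)\to k,\qquad\text{and hence}\qquad|\langle u_k,\alpha\rangle|^2\to kc.\tag{IV.4}$$

Indeed, $mE\to\infty$, $|\alpha|^2/(mE)\to1$ and $|\xi_k|^2/m\to1$. Both $\langle\xi_k,\alpha\rangle$ and $\langle e_k,\alpha\rangle$ are $O(\sqrt{mE})$ in probability. This proves (IV.4) for $k=1$. If it holds for $k-1$, then $\langle u_{k-1},\alpha\rangle$ and $\langle u_{k-1},\xi_k\rangle$ are bounded in probability. The orthogonal increment therefore adds $m(1+o(1))$ to the squared norm and $mE(1+o(1))$ to the inner product with $\alpha$. This completes the induction.

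Detector $k+1$ clicks with conditional probability $1-e^{-|\langle u_k,\alpha\rangle|^2}$. So the mean number of clicks per block tends to

$$\mu_c=\sum_{k=1}^{K-1}(1-e^{-kc}).$$

Fix $0<\mu<\mu_c$, and declare "correlated" if $B=\lfloor n/m\rfloor$ blocks produce at least $\mu B$ clicks. For small $E$, the type one error tends to zero as $n\to\infty$ by the law of large numbers.

Under independent sources, the total count $N$ satisfies $\mathbb E[E^{-N}]\le2^{(K-1)B}$. By Markov's inequality, the type two error is at most $2^{(K-1)B}E^{\mu B}$. The exponent is therefore at least

$$\frac{\mu L-(K-1)\ln2}m=\Big(\frac\mu c-o(1)\Big)E^2L.$$

Since $\mu_c/c\to\binom K2$ as $c\to0$, letting $c\to0$ and $\mu/\mu_c\to1$ sufficiently slowly with $E$ proves the theorem. ∎

### E. Proofs of Lemmas 4 and 5

**Lemma 4.** *Let a protocol $\mathcal P$ act on a multipartite state $\omega$, and suppose all $H_t(j)$ are finite.*

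*(a) $D(P\|Q)\le I(\mathcal P)$.*

*(b) For each $\delta>0$ there are LOCC tests that accept $\omega^{\otimes N}$ with probability tending to one as $N\to\infty$, and accept $(\bigotimes_j\omega_j)^{\otimes N}$ with probability at most $e^{-N(I(\mathcal P)-\delta)}$. They are one-way if $\mathcal P$ is one-way and each party discards its system when it speaks.*

*Proof.* (a) Under the product hypothesis, the conditional state is always a product $\bigotimes_j\sigma_j^{x^t}$, and only the speaker's factor changes. Put

$$\Psi_t=\sum_{x^t}P(x^t)\Big[\ln\frac{P(x^t)}{Q(x^t)}+\sum_jD\big(\omega_j^{x^t}\big\|\sigma_j^{x^t}\big)\Big],\qquad\Psi_0=0.$$

Data processing for the speaker's instrument shows that the classical term plus the speaker's term cannot increase in step $t$. For a listener $j$ we use the identity

$$\sum_xp_xD(\omega_x\|\sigma)=D(\bar\omega\|\sigma)+S(\bar\omega)-\sum_xp_xS(\omega_x),\qquad\bar\omega=\sum_xp_x\omega_x.$$

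It shows that the listener's term increases by exactly $\chi_t(j)$. Hence $D(P\|Q)\le\Psi_T\le I(\mathcal P)$.

(b) Run $\mathcal P$ on $N$ copies in parallel. Write $\mathbf x^t$ for the joint history and $\omega_j^{\mathbf x^t}$ for the tensor product of the corresponding conditional states. Reject histories with $P(\mathbf x^t)=0$. For $\delta'>0$, let $\Theta_j^t$ be the spectral projector of $\omega_j^{\mathbf x^t}$ for the interval

$$\big[e^{-N(H_t(j)+\delta')},\ e^{-N(H_t(j)-\delta')}\big].$$

In step $t$, each listener $j$ checks $\Theta_j^{t-1}$, hears the messages, and then checks $\Theta_j^t$. The test accepts if all checks pass.

Consider first an undisturbed run on $\omega^{\otimes N}$. Measuring $-\ln\omega_j^{\mathbf x^t}$ gives a sum of $N$ i.i.d. nonnegative variables of mean $H_t(j)$. So each check on its own passes with probability tending to one. There are at most $2KT$ checks, independently of $N$. Apply gentle measurement to the joint state of history and quantum systems at each check. The triangle inequality and contractivity of the trace norm then show that all checks pass together with probability tending to one.

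Under the product hypothesis, consider the unnormalized state for history $\mathbf x^t$ with all checks so far passed. We claim that it is at most

$$\exp\Big(-N\sum_{t'\le t}\sum_{j\ne k_{t'}}\big(\chi_{t'}(j)-2\delta'\big)\Big)\,P(\mathbf x^t)\bigotimes_j\omega_j^{\mathbf x^t}.\tag{IV.5}$$

This holds at $t=0$, and completely positive maps preserve operator inequalities. In step $t$, the speaker's map sends $\omega_{k_t}^{\mathbf x^{t-1}}$ to $P(\mathbf x_t|\mathbf x^{t-1})\,\omega_{k_t}^{\mathbf x^t}$. For a listener,

$$\Theta_j^t\Theta_j^{t-1}\,\omega_j^{\mathbf x^{t-1}}\,\Theta_j^{t-1}\Theta_j^t\le e^{-N(H_{t-1}(j)-\delta')}\,\Theta_j^t\le e^{-N(\chi_t(j)-2\delta')}\,\omega_j^{\mathbf x^t}.$$

This proves (IV.5) by induction. Take traces at $t=T$, sum over histories, and choose $\delta'=\delta/(2KT)$.

In the one-way case, each party postpones its earlier checks to its turn and appends their results to its message. Its later checks are trivial. ∎

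**Lemma 5.** *For $a,b>0$, let*

$$\rho_{a,b}=\frac1\pi\int e^{-|\alpha|^2}|\sqrt a\,\alpha\rangle\langle\sqrt a\,\alpha|\otimes|\sqrt b\,\alpha\rangle\langle\sqrt b\,\alpha|\,d\alpha,\qquad\lambda=\frac{ab}{1+a+b},\qquad s=\frac{a+b}2.$$

*Let $M_n$, for $n$ in an infinite set, be PPT tests with $\inf_n\operatorname{tr}M_n\rho_{a,b}^{\otimes n}>0$. Then*

$$\limsup_n-\frac1n\ln\operatorname{tr}M_n(\rho_a\otimes\rho_b)^{\otimes n}\le\lambda\Big[\ln\Big(1+\frac s\lambda\Big)+2\Big].$$

*Proof.* We interpolate between the hypotheses by a polynomial $F(z)$. The partial transpose controls the logarithmic slope of $F$, and positivity of the test controls $F$ near $z=0$.

Write $M=M_n$, $\rho=\rho_{a,b}^{\otimes n}$ and $\sigma=(\rho_a\otimes\rho_b)^{\otimes n}$. Put

$$Z=1+a+b,\qquad p=\frac aZ,\qquad q=\frac bZ,\qquad G_z=\begin{pmatrix}p&z\sqrt{pq}\\z\sqrt{pq}&q\end{pmatrix}.$$

For a $2\times2$ matrix $G$, let $\Gamma(G)$ act as $(G\otimes\mathbb 1_n)^{\otimes\nu}$ on the $\nu$-photon subspace of the $2n$ modes. The map $\Gamma$ is multiplicative. If $G$ is Hermitian with $\|G\|<1$, then $\Gamma(G)$ is trace class with trace $\det(\mathbb 1-G)^{-n}$.

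The state $\rho_{a,b}$ is thermal with $a+b$ photons in the mode proportional to $(\sqrt a,\sqrt b)$, and vacuum in the orthogonal mode. Hence $\rho=Z^{-n}\Gamma(G_1)$.

*a) Reduction to fixed photon numbers.* Let $\Pi_{kl}$ project onto $k$ photons at the first party and $l$ at the second. Call $(k,l)$ typical if $|k-na|\le n^{2/3}$ and $|l-nb|\le n^{2/3}$. By Chebyshev's inequality and the triangle inequality for the Hilbert–Schmidt norm,

$$\sqrt{\operatorname{tr}M\rho}\le\sum_{(k,l)\text{ typical}}\|M^{1/2}\Pi_{kl}\rho^{1/2}\|_2+o(1).$$

There are $O(n^{4/3})$ terms. So for large $n$ there is a typical pair for which $\tilde M=\Pi_{kl}M\Pi_{kl}$ satisfies $\operatorname{tr}\tilde M\rho\ge n^{-3}$. Also $\tilde M\ge0$ and $0\le\tilde M^{\mathsf T}\le\Pi_{kl}$. Define the polynomial

$$F(z)=\operatorname{tr}\tilde M\,\Gamma(G_z),\qquad\text{so that}\qquad F(1)\ge n^{-3}Z^n.\tag{IV.6}$$

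Both $\sigma$ and $\Gamma(G_0)$ are scalar on each photon number sector. Comparing the scalars gives

$$\operatorname{tr}M\sigma\ge\operatorname{tr}\tilde M\sigma=F(0)\,Z^{k+l}(1+a)^{-n-k}(1+b)^{-n-l}.$$

Moreover,

$$Z\ln Z-(1+a)\ln(1+a)-(1+b)\ln(1+b)=\int_0^a\!\!\int_0^b\frac{dy\,dx}{1+x+y}\ge\lambda.$$

Together with (IV.6) and typicality, this yields

$$-\frac1n\ln\operatorname{tr}M\sigma\le\frac1n\ln\frac{F(1)}{F(0)}-\lambda+o(1).\tag{IV.7}$$

*b) Convexity from the partial transpose.* Between unnormalized coherent vectors with amplitudes $(u,w)$ and $(u',w')$ in $\mathbb C^n\times\mathbb C^n$, the operator $\Gamma(G_z)$ has the kernel

$$\exp\big[p\,\bar u\cdot u'+q\,\bar w\cdot w'+z\sqrt{pq}\,(\bar u\cdot w'+\bar w\cdot u')\big].$$

Partial transposition interchanges $\bar w$ and $w'$, so the last term becomes $z\sqrt{pq}\,(\bar u\cdot\bar w+u'\cdot w')$. Let $C=\sqrt{pq}\sum_{i=1}^n\hat a_i\hat b_i$, where $\hat a_i,\hat b_i$ are the annihilation operators of the two parties. Entrywise in the number basis,

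$$\Gamma(G_z)^{\mathsf T}=\sum_{i,j\ge0}\frac{z^{i+j}}{i!\,j!}\,(C^\dagger)^i\,\Gamma(G_0)\,C^j.$$

Only the terms with $i=j$ preserve photon numbers. With $W_j=(C^\dagger)^j\Gamma(G_0)C^j/(j!)^2\ge0$, we obtain

$$F(z)=\sum_jf_jz^{2j},\qquad0\le f_j=\operatorname{tr}\tilde M^{\mathsf T}W_j\le\operatorname{tr}W_j.$$

In particular, $\tau\mapsto\ln F(e^\tau)$ is convex. Partial transposition preserves diagonal entries, and $\|G_z\|<1$ for real $z$ near $1$. For such $z$,

$$F(z)\le\sum_jz^{2j}\operatorname{tr}W_j=\operatorname{tr}\Gamma(G_z)=Z^n\big(1-\lambda(z^2-1)\big)^{-n}.$$

By convexity, the slope at any $\tau\le0$ is at most the secant slope over $[0,n^{-1/2}]$. Using (IV.6), we get for large $n$ and $0<z\le1$

$$\frac{zF'(z)}{F(z)}\le\sqrt n\Big[3\ln n-n\ln\big(1-\lambda(e^{2/\sqrt n}-1)\big)\Big]=:2n\lambda_n,\qquad\lambda_n\to\lambda.\tag{IV.8}$$

Integration gives

$$\ln\frac{F(1)}{F(z)}\le-n\lambda_n\ln z^2.\tag{IV.9}$$

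*c) Convexity from positivity of the test.* Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\nu=k+l$. Then

$$G_0^{1/2}e^{\theta X}G_0^{1/2}=(\cosh\theta)\,G_{\tanh\theta}.$$

On the finite-dimensional $\nu$-photon space, $\Gamma(e^{\theta X})=e^{\theta\hat X}$ for a Hermitian operator $\hat X$. Hence

$$\phi(\theta):=\ln F(\tanh\theta)+\nu\ln\cosh\theta=\ln\operatorname{tr}\big[\Gamma(G_0^{1/2})\,\tilde M\,\Gamma(G_0^{1/2})\,e^{\theta\hat X}\big].$$

Since $\tilde M\ge0$, this is the logarithm of a nonnegative combination of exponentials. So $\phi$ is convex, and $\phi(\theta)-\phi(0)\le\theta\phi'(\theta)$. With $z=\tanh\theta\in(0,1)$, this reads

$$\ln\frac{F(z)}{F(0)}\le\frac\theta{\sinh\theta\cosh\theta}\cdot\frac{zF'(z)}{F(z)}+\nu\,(\theta\tanh\theta-\ln\cosh\theta).$$

The first fraction on the right is at most one. Concavity of $\tanh$ on $[0,\infty)$ gives $\theta\tanh\theta\le2\ln\cosh\theta$. By (IV.8),

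$$\ln\frac{F(z)}{F(0)}\le2n\lambda_n-\frac\nu2\ln(1-z^2).\tag{IV.10}$$

*d) Combination.* Insert (IV.9) and (IV.10) into (IV.7), and use $\nu/(2n)\to s$. For every $z\in(0,1)$, the limit superior in the lemma is at most

$$-\lambda\ln z^2-s\ln(1-z^2)+\lambda.$$

At $z^2=\lambda/(\lambda+s)$ this equals $\lambda\ln(1+s/\lambda)+s\ln(1+\lambda/s)+\lambda$. The middle term is at most $\lambda$, which proves the lemma. ∎

## V. Conclusion

For a fixed number of detectors and weak thermal light, correlation sensing has three distinct scales. The exponent has order $E^2$ for heterodyne and homodyne detection, $E^2\ln(1/E)$ for the best LOCC receiver, and $E$ for joint detection. Local quantum memory and classical communication therefore cannot replace a quantum link between the detectors.

Two questions remain open. For $K\ge3$ and $\epsilon\to0$, we have located the leading interactive constant only between $\binom K2$ and $(K-1)^2$. We also do not know whether $D_{\rm LOCC}=J$ at finite energy, even for two detectors.
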